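# Dual averaging for multi-agent optimization with coupled constraints: rate O(1/K) from O(log K) subgradients in fixed local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on a fixed connected undirected graph that minimize a sum of nonsmooth convex functions over compact convex sets, subject to coupled convex inequalities and affine equalities. For this problem, Tu and Liang obtained an $O(1/\sqrt K)$ bound on a merit function from $K$ communication rounds and $K$ subgradient evaluations per agent. We give a deterministic distributed algorithm that attains $O(1/K)$ in $K$ rounds. During the entire run, an agent makes on average only $O(n^2\log K)$ first-order oracle calls, and no agent makes more than $O(n^2\log^2K)$, where $n$ is the largest local dimension. For a prescribed relative accuracy, these counts do not depend on the number of agents, the number of constraints, or the graph. The average count is optimal among deterministic methods up to a factor $O(n)$. Like the center-of-gravity method, the algorithm assumes exact local computations, including integration in dimension at most $n$.

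**Keywords:** distributed optimization, coupled constraints, dual averaging, oracle complexity, log-concave distributions

**Classification:** 90C25, 90C60, 68W15

## 1. INTRODUCTION

In many networked systems, each agent decides on a few numbers, while the agents jointly face a large number of shared constraints. A distributed method for such a problem spends two resources: exchanges between neighbors, and evaluations of the local functions and their subgradients. We refer to the latter as oracle calls.

Subgradient-type methods for coupled constraints include [3, 12]. Building on dual averaging [16, 7], Tu and Liang [19] treated nonsmooth objectives, nonsmooth inequalities and affine equalities together through a monotone variational inequality. Their Theorem 4.5 bounds its merit function by $O(1/\sqrt K)$ after $K$ iterations. Each iteration takes one exchange and one oracle call per agent.

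Fewer exchanges suffice if the agents do more local work. Methods that solve a local minimization problem in every round have $O(1/K)$ rates [13, 20, 21], and an inexact method with an $o(1/K)$ guarantee appears in [17]. Solving the local problems by cutting planes costs about $n$ calls per round, where $n$ is the local dimension. For consensus problems, the methods of [11, 18] reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ calls; see [22] for affine coupling. All these oracle counts are polynomial in $1/\varepsilon$.

Oracle counts logarithmic in $1/\varepsilon$ are known for centralized methods, but they grow with the size of the whole problem. Cutting planes in all variables use about $Nn$ calls per agent and per digit of accuracy [15]. Closest to our work is the method of Dong, Jiang, Lee, Padmanabhan and Ye [6], refined in [8], whose total oracle cost is nearly linear in the sum of the dimensions of linearly coupled blocks. With $p$ nonlinear coupled inequalities, however, the blocks are epigraphs of dimension $n+p+1$. For scalar variables and linear constraints, logarithmic dependence on the accuracy goes back to [10]. To our knowledge, no bound has been available for nonlinear coupled constraints that is polynomial in $n$ and $\log(1/\varepsilon)$ and independent of both $N$ and $p$, even for centralized methods.

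This paper proves such a bound for a distributed algorithm. Its contributions are the following.

- We construct a local dual averaging procedure that responds to an arbitrary sequence of multipliers with small regret, while evaluating the local functions at only polylogarithmically many points in fixed dimension.
- We combine it with one neighbor exchange per round. This improves the rate in [19, Theorem 4.5] to $O(1/K)$ and replaces its $K$ oracle calls per agent by $O(n^2\log K)$ on average. Lipschitz continuity is not needed. Unlike [19], we use the values of the objectives and assume exact local integration and optimization.
- We show by an example that deterministic methods need $\Omega(n\log(1/\varepsilon))$ calls per agent on average. Thus our average count has the optimal order when $n$ is bounded.

| Approach | Rounds | Oracle calls per agent |
|---|---|---|
| Dual averaging [19] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
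| Several local steps, consensus problems [11, 18] | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Local minimization [13, 20, 21] by cutting planes | $\varepsilon^{-1}$ | $n\varepsilon^{-1}$ |
| Cutting planes in all variables [15] | centralized | $Nn$ |
| Block cutting planes [6, 8] on epigraphs | centralized | $n+p$ on average |
| This paper | $\varepsilon^{-1}$ | $n^2$ |

**Tab. 1:** Cost of accuracy $\varepsilon$, omitting logarithms, graph parameters and scales of the data.

Section 2 collects the tools, and Section 3 states the problem and the oracle model. Section 4 contains the algorithm and three theorems. Section 5 gives the lower-bound example, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

This section fixes notation and records the facts we need about graphs, log-concave densities and entropic dual averaging.

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_j$ for the coordinate vectors, and $\mathrm{col}\{x_1,\dots,x_N\}$ for a stacked vector. The *oscillation* of a function on a set is its supremum minus its infimum.

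The Hellinger distance between probability densities is $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$. It satisfies $d_H^2=2-2\int\sqrt{\mu\nu}$. For every measurable set $S$ and function $u$, the Cauchy–Schwarz inequality gives

$$
|\mu(S)-\nu(S)|\le d_H(\mu,\nu),\qquad 
|\mathbb E_\mu u-\mathbb E_\nu u|\le\Big(\sqrt{\mathbb E_\mu u^2}+\sqrt{\mathbb E_\nu u^2}\Big)d_H(\mu,\nu). \tag{1}
$$

### 2.2. Graphs

Let $\mathbb G$ be a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}\ge0$ and neighbor sets $\mathcal N_i$. Its Laplacian $L_N$ has eigenvalues $0=\rho_1<\rho_2\le\dots\le\rho_N$, and we put $\chi=\rho_N/\rho_2$. For stacked vectors, let $\boldsymbol L=L_N\otimes I$ and $\|\boldsymbol w\|_L^2=\langle\boldsymbol w,\boldsymbol L\boldsymbol w\rangle$. The pseudoinverse of $\boldsymbol L$ is $\boldsymbol L^\dagger$.

### 2.3. Log-concave densities

One-dimensional marginals of a log-concave density are log-concave. We use this together with the following result [14, Lemmas 5.4 and 5.5].

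**Lemma 2.1.** If a real random variable $X$ has a log-concave density and standard deviation $s$, then $\mathbb P(X\ge\mathbb EX)\ge1/e$, and its density is at most $1/s$.

### 2.4. Entropic dual averaging

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. For a continuous function $V$ on $\Omega$ and $\beta>0$, define

$$
Z_\beta(V)=\beta\ln\Big(\frac1{\operatorname{vol}\Omega}\int_\Omega e^{-V/\beta}\Big),\qquad \mu_\beta(V)=\frac{e^{-V/\beta}}{\int_\Omega e^{-V/\beta}}.
$$

If $V$ is an accumulated loss, then $\mu_\beta(V)$ is the dual averaging iterate [16] for the entropy prox-function, also known as continuous exponential weights [9]. It is log-concave when $V$ is convex. The last part of the next lemma is the shrinking argument of [1, 9].

**Lemma 2.2.** The following statements hold for continuous functions $U,V,r$ on $\Omega$.

1) $Z_\beta(V)$ is convex in $V$ and nonincreasing in $\beta$, and $\frac{d}{dt}Z_\beta(V+tr)=-\mathbb E_{\mu_\beta(V+tr)}r$.

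2) With $\Delta=d_H(\mu_\beta(U),\mu_\beta(V))$,
$$
Z_\beta(U)+Z_\beta(V)-2Z_\beta\big(\tfrac{U+V}2\big)\ge\beta\Delta^2,\qquad
Z_\beta(U)+2Z_\beta(V)-3Z_\beta\big(\tfrac{U+2V}3\big)\ge\beta\Delta^2.
$$

3) If $V\le U$, where $U$ is convex with oscillation at most $S$, then for all $x\in\Omega$ and $\delta\in(0,1)$,
$$
Z_\beta(V)\ge-U(x)-\delta S-\beta d\ln(1/\delta).
$$

*Proof.* 1) These claims follow from Hölder's inequality, the monotonicity of power means, and differentiation under the integral.

2) The first expression equals $-2\beta\ln(1-\Delta^2/2)\ge\beta\Delta^2$. The second is at least the first, because convexity gives $3Z_\beta(\frac{U+2V}3)\le2Z_\beta(\frac{U+V}2)+Z_\beta(V)$.

3) The set $(1-\delta)x+\delta\Omega\subset\Omega$ has relative volume $\delta^d$, and $V\le U(x)+\delta S$ on it. □

## 3. PROBLEM FORMULATION

Agent $i$ holds a set $\Omega_i\subset\mathbb R^{n_i}$ and functions $f_i$, $\boldsymbol g_i$, $\boldsymbol h_i$ on it, with values in $\mathbb R$, $\mathbb R^p$, $\mathbb R^q$. With $\boldsymbol\Omega=\Omega_1\times\dots\times\Omega_N$, the problem is

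$$
\min_{\boldsymbol x\in\boldsymbol\Omega}\ f(\boldsymbol x):=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N\boldsymbol g_i(x_i)\le\boldsymbol 0_p,\qquad\sum_{i=1}^N\boldsymbol h_i(x_i)=\boldsymbol 0_q. \tag{2}
$$

**Assumption 3.1.**

1) Each $\Omega_i$ is compact and convex. The function $f_i$ and the components of $\boldsymbol g_i$ are convex and continuous on $\Omega_i$, and $\boldsymbol h_i$ is affine.

2) Problem (2) is feasible. Its optimal value is denoted by $f^*$.

3) The communication graph $\mathbb G$ is fixed, undirected and connected.

These conditions follow from those of [19]. By passing to affine hulls, we assume that every $\Omega_i$ has nonempty interior. A singleton can be replaced by an interval on which the data are constant. Put $n=\max_in_i$.

Write $\boldsymbol\theta_i=\mathrm{col}\{\boldsymbol g_i,\boldsymbol h_i\}$ and $\boldsymbol\theta(\boldsymbol x)=\sum_i\boldsymbol\theta_i(x_i)$. The constraint violation $\operatorname{viol}(\boldsymbol x)$ is the distance from $\boldsymbol\theta(\boldsymbol x)$ to $\mathbb R^p_{\le0}\times\{\boldsymbol0_q\}$. Fix $R>0$ and define

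$$
Y=\{\lambda\in\mathbb R^p_{\ge0}\times\mathbb R^q:\|\lambda\|\le R\},\qquad \varphi_i(x,\lambda)=f_i(x)+\langle\lambda,\boldsymbol\theta_i(x)\rangle.
$$

The Lagrangian is $\mathcal L(\boldsymbol x,\lambda)=\sum_i\varphi_i(x_i,\lambda)$. The agents know $n$, $R$, $\rho_2$, $\rho_N$ and positive constants $D,M$ such that

$$
\|\boldsymbol\theta_i(x)\|\le D,\qquad \varphi_i(x,\lambda)-\varphi_i(x',\lambda)\le M\qquad\text{for all } i,\ x,x'\in\Omega_i,\ \lambda\in Y. \tag{3}
$$

Agent $i$ knows $\Omega_i$ and accesses its functions through an oracle. One *call* at an interior point $y$ of $\Omega_i$ returns the values of $f_i$ and of all components of $\boldsymbol\theta_i$ at $y$, together with one arbitrary subgradient of each. A stored answer therefore provides $\varphi_i(y,\lambda)$ and a subgradient $s_i(y,\lambda)\in\partial_x\varphi_i(y,\lambda)$ for every $\lambda\in Y$.

In one *round*, each agent sends one vector of $\mathbb R^{p+q}$ to its neighbors. We count calls and rounds. Local computations on stored data are exact and are not counted.

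## 4. MAIN RESULTS

We begin with a gap function that controls both the merit function of [19] and the errors in (2). We then design the local procedure that decides where to call the oracle. Finally, we embed it in a distributed iteration.

### 4.1. Transformation to a saddle-point problem

As in [19], agent $i$ keeps a multiplier $\lambda_i\in Y$ and an auxiliary variable $w_i\in\mathbb R^{p+q}$. Let $\boldsymbol\eta=\mathrm{col}\{\boldsymbol x,\boldsymbol\lambda,\boldsymbol w\}$ and

$$
\Phi(\boldsymbol x,\boldsymbol\lambda,\boldsymbol w)=\sum_{i=1}^N\varphi_i(x_i,\lambda_i)+\langle\boldsymbol\lambda,\boldsymbol L\boldsymbol w\rangle.
$$

This function is convex in $(\boldsymbol x,\boldsymbol w)$ and affine in $\boldsymbol\lambda$. The monotone mapping of [19] is $\boldsymbol F=\mathrm{col}\{\partial_{\boldsymbol x}\Phi,-\nabla_{\boldsymbol\lambda}\Phi,\nabla_{\boldsymbol w}\Phi\}$.

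Fix $H\ge\sqrt\chi D$, and let $W=\{\boldsymbol w:\|\boldsymbol w\|_L^2\le NH^2/\rho_N\}$ and $\boldsymbol\Lambda=\boldsymbol\Omega\times Y^N\times W$. The merit function and the gap function are

$$
\mathcal V(\bar{\boldsymbol\eta})=\sup_{\boldsymbol\eta\in\boldsymbol\Lambda,\ \boldsymbol y\in\boldsymbol F(\boldsymbol\eta)}\langle\boldsymbol y,\bar{\boldsymbol\eta}-\boldsymbol\eta\rangle,\qquad
\mathcal G(\bar{\boldsymbol\eta})=\sup_{\boldsymbol\eta\in\boldsymbol\Lambda}\big[\Phi(\bar{\boldsymbol x},\boldsymbol\lambda,\bar{\boldsymbol w})-\Phi(\boldsymbol x,\bar{\boldsymbol\lambda},\boldsymbol w)\big].
$$

Any bounded sets of multipliers and auxiliary variables, such as those used in [19], are contained in $Y^N$ and $W$ for suitable $R$ and $H$.

**Theorem 4.1.** Let Assumption 3.1 hold. For $\bar{\boldsymbol x}\in\boldsymbol\Omega$, $\bar{\boldsymbol\lambda}\in Y^N$ and any $\bar{\boldsymbol w}$, the following statements hold.

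1) $\mathcal V(\bar{\boldsymbol\eta})\le\mathcal G(\bar{\boldsymbol\eta})$ and $\mathcal G(\bar{\boldsymbol\eta})\ge0$.

2) If (2) has a Lagrange multiplier $\lambda^*$ with $\|\lambda^*\|\le R/2$, then
$$
|f(\bar{\boldsymbol x})-f^*|\le\mathcal G(\bar{\boldsymbol\eta}),\qquad \operatorname{viol}(\bar{\boldsymbol x})\le2\mathcal G(\bar{\boldsymbol\eta})/R.
$$

*Proof.* 1) For $\boldsymbol y\in\boldsymbol F(\boldsymbol\eta)$, the subgradient inequality gives

$$
\langle\boldsymbol y,\bar{\boldsymbol\eta}-\boldsymbol\eta\rangle\le[\Phi(\bar{\boldsymbol x},\boldsymbol\lambda,\bar{\boldsymbol w})-\Phi(\boldsymbol\eta)]+[\Phi(\boldsymbol\eta)-\Phi(\boldsymbol x,\bar{\boldsymbol\lambda},\boldsymbol w)].
$$

Hence $\mathcal V\le\mathcal G$.

Given $\boldsymbol x\in\boldsymbol\Omega$ and $\lambda\in Y$, choose $\boldsymbol\lambda=\boldsymbol1_N\otimes\lambda$ and $\boldsymbol w=-\boldsymbol L^\dagger\mathrm{col}\{\boldsymbol\theta_i(x_i)\}_{i=1}^N$. Then $\|\boldsymbol w\|_L^2\le ND^2/\rho_2$, so $\boldsymbol w\in W$. Moreover, $\boldsymbol L\boldsymbol\lambda=\boldsymbol 0$ and $\boldsymbol\theta_i(x_i)+(\boldsymbol L\boldsymbol w)_i=\boldsymbol\theta(\boldsymbol x)/N$. With $\hat\lambda=\frac1N\sum_i\bar\lambda_i\in Y$, this yields

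$$
\mathcal G(\bar{\boldsymbol\eta})\ge\max_{\lambda\in Y}\mathcal L(\bar{\boldsymbol x},\lambda)-\min_{\boldsymbol x\in\boldsymbol\Omega}\mathcal L(\boldsymbol x,\hat\lambda)\ge0. \tag{4}
$$

2) The maximum in (4) equals $f(\bar{\boldsymbol x})+R\operatorname{viol}(\bar{\boldsymbol x})$, and the minimum is at most $f^*$. Also, $f^*\le\mathcal L(\bar{\boldsymbol x},\lambda^*)\le f(\bar{\boldsymbol x})+\frac R2\operatorname{viol}(\bar{\boldsymbol x})$. These inequalities imply both claims. □

### 4.2. Local dual averaging with few oracle calls

Put $\kappa=10^{-4}$. By Jensen's inequality, the value of a convex function at the mean of a distribution is at most its expectation. Evaluating at the mean would require a new call whenever the distribution changes. The next lemma shows that $2d+1$ fixed points serve a whole neighborhood of distributions, and all convex functions at once. This is why the number of constraints does not enter our bounds.

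**Lemma 4.2.** Let $\Omega\subset\mathbb R^d$ be compact and convex, where $d\le n$. Let $\mu_0,\mu_1,\mu_2$ be log-concave probability densities on $\Omega$ with means $c_0,c_1,c_2$, and let $\Sigma$ be the covariance matrix of $\mu_0$. Suppose that

$$
d_H(\mu_0,\mu_1)\le\kappa,\qquad d_H(\mu_1,\mu_2)\le\kappa/\sqrt n. \tag{5}
$$

Then the points

$$
y_0=c_0+\tfrac87(c_1-c_0),\qquad y_j^\pm=c_0\pm\tfrac1{10}\Sigma^{1/2}e_j,\quad j=1,\dots,d, \tag{6}
$$

lie in the interior of $\Omega$. For every convex $\ell:\mathbb R^d\to\mathbb R$, at least one of them satisfies $\ell(y)\le\mathbb E_{\mu_2}\ell$.

*Proof.* After an affine change of variables, $c_0=0$ and $\Sigma=I$. Let $B=\{y:\|y\|\le1/10\}$. Note that $d_H(\mu_0,\mu_j)\le2\kappa$ for $j=0,1,2$.

We first bound the means. Fix a unit vector $u$ and put $X=\langle u,x\rangle$. Chebyshev's inequality for $\mu_0$ and (1) give

$$
\mu_j(|X|\le2)\ge\tfrac34-2\kappa\ge\tfrac12.
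$$

By the density bound in Lemma 2.1, the standard deviation of $X$ under $\mu_j$ is at most $8$. Chebyshev's inequality for $\mu_j$ then gives $|\mathbb E_{\mu_j}X|\le2+8\sqrt2$, so $\mathbb E_{\mu_j}X^2\le400$. Since $u$ is arbitrary, (1) and (5) imply

$$
\|c_1\|\le40\kappa,\qquad\|c_2-c_1\|\le40\kappa/\sqrt n. \tag{7}
$$

In particular, all points in (6) belong to $B$.

Next, a closed half-space meeting $B$ contains a set $\{x:\langle u,x\rangle\ge1/10\}$ with $\|u\|=1$. By Lemma 2.1 and (1), its $\mu_2$-measure is at least $1/e-1/10-2\kappa\ge1/4$. A point outside the interior of $\Omega$ lies in a closed half-space of measure zero. Hence $B$ lies in the interior of $\Omega$.

Take $g\in\partial\ell(c_2)$ and define

$$
\psi(x)=\ell(x)-\ell(c_2)-\langle g,x-c_2\rangle\ge0,\qquad J=\mathbb E_{\mu_2}\psi=\mathbb E_{\mu_2}\ell-\ell(c_2).
$$

For $y\in B$, the subgradient inequality shows that $\psi\ge\psi(y)$ on a closed half-space containing $y$. Therefore

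$$
\psi(y)\le4J\qquad\text{for all }y\in B. \tag{8}
$$

The point $z=8y_0-7c_2=\frac{15}7c_1-7(c_2-c_1)$ has norm at most $366\kappa<1/10$ by (7). Since $y_0=\frac18z+\frac78c_2$ and $\psi(c_2)=0$, convexity and (8) give $\psi(y_0)\le J/2$.

Finally, (7) gives $\|8(c_2-c_1)\|_1\le320\kappa<1/10$. Thus $8(c_2-c_1)$ is the mean of a distribution on the points $y_j^\pm$. Give this distribution weight $1/8$, give $y_0$ weight $7/8$, and call the mixture $\pi$. Its mean is $(c_2-c_1)+c_1=c_2$. Consequently,

$$
\mathbb E_\pi\ell=\ell(c_2)+\mathbb E_\pi\psi\le\ell(c_2)+\tfrac18\cdot4J+\tfrac78\cdot\tfrac J2\le\mathbb E_{\mu_2}\ell,
$$

and the last claim follows. □

Fix the number of rounds $K\ge1$, and set

$$
E=RH,\qquad\delta=\frac{E}{3E+MK},\qquad\Gamma=3n\ln\frac1\delta,\qquad\alpha=\frac{\kappa^2}{2\Gamma}. \tag{9}
$$

For the rest of this subsection we consider one agent and omit its index, writing $d=n_i$. The agent stores the set $P$ of all points at which it has called the oracle. For $\lambda\in Y$, it can form, without further calls,

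$$
v(\lambda)=\min_{y\in P}\varphi(y,\lambda),\qquad
\ell_\lambda(x)=\max_{y\in P}\big\{\varphi(y,\lambda)+\langle s(y,\lambda),x-y\rangle\big\}. \tag{10}
$$

We have $\ell_\lambda\le\varphi(\cdot,\lambda)$ on $\Omega$, with equality on $P$.

The accumulated loss is split among three convex functions $V_0,V_1,V_2$. New losses enter $V_2$ and reach $V_1$ and $V_0$ through occasional averaging. Each averaging lowers a potential, and this decrease pays for new oracle calls. Charging calls to a potential while maintaining inner and outer models is an idea of [6]. Raising the weight of frequently queried agents is in the spirit of Clarkson's reweighting [4].

---

**Algorithm 1** Local dual averaging

**State:** the set $P$, functions $V_0,V_1,V_2$, and a number $b$. At all times, $\beta=bE/\Gamma$ and $\mu_j=\mu_\beta(V_j)$. The agent is *retired* if $b\ge2/\delta$.

**Initialization:** Set $P=\emptyset$, $V_0=V_1=V_2=0$ and $b=1$, and open a cycle. To *open a cycle* means to call the oracle at all points in (6).

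**Step** with input $\lambda\in Y$ and $\bar t>0$:

1. If the agent is retired, return $t=\bar t$.
2. Put $r=\ell_\lambda-v(\lambda)$. Let $t$ be the smallest number in $(0,\bar t\,]$ such that $d_H(\mu_1,\mu_\beta(V_2+tr))=\kappa/\sqrt n$. If it exists, an *event* occurs. Otherwise put $t=\bar t$.
3. Replace $V_2$ by $V_2+tr$.
4. If an event occurred, replace both $V_1$ and $V_2$ by their average, and then proceed as follows.
   - If the current cycle has had fewer than $n$ events, including this one, and $d_H(\mu_0,\mu_1)\le\kappa$, call the oracle at the new point $y_0$ of (6).
   - Otherwise *close the cycle*: replace $V_0,V_1,V_2$ by their average, and replace $b$ by $(1+\alpha)b$. Open a new cycle unless the agent is now retired.
5. Return $t$.

---

**Theorem 4.3.** Let Assumption 3.1 hold. Apply Algorithm 1 to any finite sequence of inputs $(\lambda_s,\bar t_s)$, possibly chosen adaptively, whose returned weights satisfy $\sum_st_s\le K$. Let $v_s$ be the value $v(\lambda_s)$ at the start of step $s$, and let $b$ denote the final value of that variable. Then the following statements hold.

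1) We have $1\le b\le4/\delta$. Both the number of oracle calls and the number of events are at most $3n(1+2\alpha^{-1}\ln b)$.

2) For every $x\in\Omega$,
$$
\sum_st_s\big(v_s-\varphi(x,\lambda_s)\big)\le E\Big(3-\frac b2\Big). \tag{11}
$$

*Proof.* Before retirement, the following properties hold at the start of each step:

- the functions $V_j$ are convex;
- (5) holds, and its second inequality is strict;
- the points (6) belong to $P$.

Indeed, the three densities coincide when a cycle opens. Within a cycle, $\mu_0$ is fixed and $\mu_1$ changes only at events. After an event, $\mu_1=\mu_2$, and either the cycle closes, or (5) holds and the new $y_0$ is evaluated.

By continuity, line 2 is therefore well defined, and (5) remains valid while $V_2$ moves to $V_2+tr$. By Lemma 4.2, all calls are made at interior points.

1) If $m$ cycles have been closed, then $b=(1+\alpha)^m$. Since $\alpha\le1$, the retirement rule gives $b\le4/\delta$, and $m\le2\alpha^{-1}\ln b$. At most $m+1$ cycles are opened. Each contains at most $n$ events and at most $(2n+1)+(n-1)=3n$ calls.

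2) Consider the potential

$$
\Psi=Z_\beta(V_0)+Z_\beta(V_1)+Z_\beta(V_2),
$$

which is initially zero. Since $\ell_\lambda=\varphi(\cdot,\lambda)$ on $P$, Lemma 4.2 gives $\mathbb E_{\mu_\beta(V_2+t'r)}r\ge0$ for all $t'\in[0,t]$. By Lemma 2.2, part 1), line 3 does not increase $\Psi$. Neither does averaging or increasing $b$.

By Lemma 2.2, part 2), each event decreases $\Psi$ by at least $\beta\kappa^2/n$. If a cycle closes with $d_H(\mu_0,\mu_1)>\kappa$, then $V_1=V_2$ at that moment, and averaging all three functions decreases $\Psi$ by at least $\beta\kappa^2$. Any other closed cycle contains $n$ events. Thus every closed cycle decreases $\Psi$ by at least $\beta\kappa^2$, with the value of $\beta$ used in that cycle. At the end,

$$
\Psi\le-\frac{\kappa^2E}{\Gamma}\sum_{j=0}^{m-1}(1+\alpha)^j=-2E(b-1). \tag{12}
$$

Let $\sum'$ denote summation over the steps started before retirement. Averaging preserves $V_0+V_1+V_2$, so

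$$
V_0+V_1+V_2\le U:={\sum_s}'\,t_s\big(\varphi(\cdot,\lambda_s)-v_s\big).
$$

The function $U$ is convex, with oscillation at most $MK$. Convexity of $Z_\beta$ gives $\Psi\ge Z_{3\beta}(V_0+V_1+V_2)$. Lemma 2.2, part 3), and (9) now yield

$$
\Psi\ge-U(x)-\delta MK-3\beta n\ln(1/\delta)\ge-U(x)-E-Eb.
$$

Together with (12), this gives $-U(x)\le E(3-b)$, which implies (11) if the agent never retires. If it retires, then by (3) the later steps add at most $MK\le E/\delta\le Eb/2$ to the left side of (11). □

### 4.3. Algorithm design and convergence results

The outer iteration is the primal-dual scheme of Chambolle and Pock [2], applied to $(\boldsymbol\lambda,\boldsymbol w)$ with the seminorm $\|\cdot\|_L$ on $\boldsymbol w$. As in [11, 18], several local steps are taken between exchanges. Each local step solves a regularized Dantzig–Wolfe master problem [5] on stored data.

Every agent runs its own copy of Algorithm 1 and keeps its state from one round to the next. Let $\mathcal P(P_i)$ be the set of probability distributions on its current set $P_i$.

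---

**Algorithm 2** Distributed dual averaging with stored evaluations

**Input:** $K$, $H\ge\sqrt\chi D$, the parameters (9), $\gamma=H/R$ and $\sigma=\gamma/\rho_N$.

**Initialization:** Each agent sets $\lambda_i[-1]=\lambda_i[0]=w_i[0]=\boldsymbol0$ and initializes Algorithm 1.

**For** $k=1,\dots,K$, each agent $i$ does the following.

1. Set $w_i[k]=w_i[k-1]-\sigma(2\lambda_i[k-1]-\lambda_i[k-2])$.
2. Send $w_i[k]$ to the neighbors and compute $z_i[k]=\sum_{j\in\mathcal N_i}a_{ij}(w_i[k]-w_j[k])$.
3. Set $\bar t=1$. For $s=1,2,\dots$, while $\bar t>0$:
   - find a saddle point $(\pi_s,\lambda_s)$ of
   $$
   \min_{\pi\in\mathcal P(P_i)}\max_{\lambda\in Y}\ \sum_{y\in P_i}\pi(y)\varphi_i(y,\lambda)+\langle\lambda,z_i[k]\rangle-\frac\gamma2\|\lambda-\lambda_i[k-1]\|^2, \tag{13}
   $$
   and let $\xi_s$ be the mean of $\pi_s$;
   - run one step of Algorithm 1 with input $(\lambda_s,\bar t)$, obtain $t_s$, and replace $\bar t$ by $\bar t-t_s$.
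4. Set $x_i[k]=\sum_st_s\xi_s$ and $\lambda_i[k]=\sum_st_s\lambda_s$.

**Output:** $\bar{\boldsymbol\eta}[K]=\frac1K\sum_{k=1}^K\mathrm{col}\{\boldsymbol x[k],\boldsymbol\lambda[k],\boldsymbol w[k]\}$.

---

**Theorem 4.4.** Under Assumption 3.1 and the computational model of Section 3, the following statements hold for every $K\ge1$ and $H\ge\sqrt\chi D$.

1) Algorithm 2 terminates after $K$ communication rounds, and
$$
\mathcal V(\bar{\boldsymbol\eta}[K])\le\mathcal G(\bar{\boldsymbol\eta}[K])\le\frac{4NRH}K. \tag{14}
$$

2) Let $Q_i$ be the total number of oracle calls of agent $i$, and put $K'=3+MK/(RH)$. For an absolute constant $C$,
$$
\frac1N\sum_{i=1}^NQ_i\le Cn^2\ln K',\qquad
\max_iQ_i\le Cn^2\ln K'\cdot\ln\big(8\min\{N,K'\}\big). \tag{15}
$$

3) If (2) has a Lagrange multiplier of norm at most $R/2$, then
$$
|f(\bar{\boldsymbol x}[K])-f^*|\le\frac{4NRH}K,\qquad\operatorname{viol}(\bar{\boldsymbol x}[K])\le\frac{8NH}K.
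$$
In that case, for fixed $R$ and $H$, every cluster point of the outputs $\bar{\boldsymbol x}[K]$ as $K\to\infty$ solves (2).

*Proof.* 1) The function in (13) is continuous, linear in $\pi$ and $\gamma$-strongly concave in $\lambda$, on compact convex sets. Hence a saddle point exists. A local step that does not exhaust $\bar t$ contains an event, so the inner loops are finite by Theorem 4.3. The weights of an agent sum to one in each round.

Fix an agent, a round and a local step. Abbreviate $\lambda^-=\lambda_i[k-1]$ and $z=z_i[k]$. Optimality of $\pi_s$ gives $\mathbb E_{\pi_s}\varphi_i(\cdot,\lambda_s)=v_s$. By strong concavity and Jensen's inequality, for every $\lambda\in Y$,

$$
\varphi_i(\xi_s,\lambda)+\langle\lambda-\lambda_s,z\rangle\le v_s+\frac\gamma2\Big(\|\lambda-\lambda^-\|^2-\|\lambda-\lambda_s\|^2-\|\lambda_s-\lambda^-\|^2\Big). \tag{16}
$$

Fix $\boldsymbol\eta=\mathrm{col}\{\boldsymbol x,\boldsymbol\lambda,\boldsymbol w\}\in\boldsymbol\Lambda$, and put $\Delta_k=\boldsymbol\lambda[k]-\boldsymbol\lambda[k-1]$. Let $r_{ik}=\sum_st_s(v_s-\varphi_i(x_i,\lambda_s))$, where the sum runs over the local steps of agent $i$ in round $k$.

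Apply (16) to the $i$th block of $\boldsymbol\lambda$, subtract $\varphi_i(x_i,\lambda_s)$, average with the weights $t_s$, and sum over the agents. Since $\varphi_i$ is convex in $x$ and affine in $\lambda$, and the squared norm is convex, we obtain

$$
\begin{aligned}
&\sum_i\big[\varphi_i(x_i[k],\lambda_i)-\varphi_i(x_i,\lambda_i[k])\big]+\langle\boldsymbol\lambda-\boldsymbol\lambda[k],\boldsymbol L\boldsymbol w[k]\rangle\\
&\qquad\le\frac\gamma2\Big(\|\boldsymbol\lambda-\boldsymbol\lambda[k-1]\|^2-\|\boldsymbol\lambda-\boldsymbol\lambda[k]\|^2-\|\Delta_k\|^2\Big)+\sum_ir_{ik}.
\end{aligned} \tag{17}
$$

The update of $\boldsymbol w$ can be written as $\boldsymbol\lambda[k]=\sigma^{-1}(\boldsymbol w[k-1]-\boldsymbol w[k])+\Delta_k-\Delta_{k-1}$. Therefore

$$
\begin{aligned}
\langle\boldsymbol\lambda[k],\boldsymbol L(\boldsymbol w[k]-\boldsymbol w)\rangle
={}&\frac1{2\sigma}\Big(\|\boldsymbol w-\boldsymbol w[k-1]\|_L^2-\|\boldsymbol w-\boldsymbol w[k]\|_L^2-\|\boldsymbol w[k]-\boldsymbol w[k-1]\|_L^2\Big)\\
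&+\langle\Delta_k-\Delta_{k-1},\boldsymbol L(\boldsymbol w[k]-\boldsymbol w)\rangle.
\end{aligned} \tag{18}
$$

The left sides of (17) and (18) add up to $\Phi(\boldsymbol x[k],\boldsymbol\lambda,\boldsymbol w[k])-\Phi(\boldsymbol x,\boldsymbol\lambda[k],\boldsymbol w)$.

Since $\Delta_0=\boldsymbol0$, the last terms of (18) sum over $k$ to

$$
\langle\Delta_K,\boldsymbol L(\boldsymbol w[K]-\boldsymbol w)\rangle-\sum_{k=2}^K\langle\Delta_{k-1},\boldsymbol L(\boldsymbol w[k]-\boldsymbol w[k-1])\rangle.
$$

As $\sigma\rho_N=\gamma$, we have $|\langle\Delta,\boldsymbol L\boldsymbol u\rangle|\le\frac\gamma2\|\Delta\|^2+\frac1{2\sigma}\|\boldsymbol u\|_L^2$ for all $\Delta$ and $\boldsymbol u$. Thus the displayed sum is absorbed by the negative squares in (17) and (18). Telescoping and using the convexity properties of $\Phi$ give

$$
K\big[\Phi(\bar{\boldsymbol x}[K],\boldsymbol\lambda,\bar{\boldsymbol w}[K])-\Phi(\boldsymbol x,\bar{\boldsymbol\lambda}[K],\boldsymbol w)\big]\le\frac\gamma2\|\boldsymbol\lambda\|^2+\frac1{2\sigma}\|\boldsymbol w\|_L^2+\sum_{i,k}r_{ik}.
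$$

The first two terms on the right total at most $\gamma NR^2/2+NH^2/(2\gamma)=NE$. Theorem 4.3 gives $\sum_kr_{ik}\le E(3-b_i/2)$, where $b_i$ is the final value of $b$ at agent $i$. Taking the supremum over $\boldsymbol\eta$, we arrive at

$$
K\,\mathcal G(\bar{\boldsymbol\eta}[K])+\frac E2\sum_{i=1}^Nb_i\le4NE. \tag{19}
$$

This and Theorem 4.1 prove (14).

2) Since $\mathcal G\ge0$, inequality (19) also gives $\sum_ib_i\le8N$. By concavity of the logarithm, $\frac1N\sum_i\ln b_i\le\ln8$. Moreover, $b_i\le\min\{8N,4K'\}$, because $1/\delta=K'$. By Theorem 4.3 and (9),

$$
Q_i\le3n+36\kappa^{-2}n^2\ln K'\cdot\ln b_i.
$$

Both bounds in (15) follow.

3) The estimates follow from (14) and Theorem 4.1. The last claim follows by continuity. □

**Remark 4.5.**

1) Agent $i$ uses only its own oracle answers and the vectors $w_j[k]$, $j\in\mathcal N_i$. There is no coordinator, and no oracle answers are transmitted.

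2) Given $\varepsilon\in(0,1)$, take $H=\max\{\sqrt\chi D,\varepsilon M/R\}$ and $K=\lceil4RH/(\varepsilon M)\rceil$. Then $\mathcal G\le\varepsilon NM$ after $O(1+\sqrt\chi RD/(\varepsilon M))$ rounds, and $K'\le3+5/\varepsilon$. The average number of calls is $O(n^2\log(2/\varepsilon))$, and the largest is $O(n^2\log^2(2/\varepsilon))$. The implied constants are absolute.

3) The Slater condition assumed in [19] guarantees a Lagrange multiplier, so part 3) applies once $R$ is large enough. Parts 1) and 2) need no constraint qualification.

4) The theorem bounds oracle calls and communication, not arithmetic work. Each agent stores its oracle answers, solves the problems (13), and integrates over $\Omega_i$. The constant $C$ is large and has not been optimized; the proof allows $C=10^{10}$.

## 5. A LOWER-BOUND EXAMPLE

The following example shows that the logarithm in the average count of (15) is necessary. It applies the resisting-oracle technique of Nemirovski and Yudin [15] to each agent separately.

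Let $\Omega_i=[-1,1]^n$, with one inactive inequality $g_i\equiv-1$ and no equalities. Let the $f_i$ be convex and 1-Lipschitz in $\|\cdot\|_\infty$, so that (3) holds with $M=2$.

**Proposition 5.1.** Let $Q$ be a positive integer. Suppose that a deterministic method with unrestricted communication makes at most $NQ$ oracle calls in total on every such instance and outputs $\bar{\boldsymbol x}\in\boldsymbol\Omega$. Then, for some instance and some valid oracle answers,

$$
f(\bar{\boldsymbol x})-f^*\ge\frac N2\,9^{-m},\qquad m=\Big\lceil\frac{2Q+1}n\Big\rceil.
$$

*Proof.* We describe the construction for one agent. For $l=0,\dots,m-1$, let $\tau_l=3^{-l-1}$, and let $u_l\in\{-1,1\}^n$ be a sign vector to be chosen. Define

$$
z_0=0,\qquad z_{l+1}=z_l-\tau_lu_l,\qquad F_l(x)=3^{-l}\Big(\|x-z_{l+1}\|_\infty-\frac{\tau_l}2\Big),\qquad f_i=\max_lF_l.
$$

All $z_l$ lie in $\Omega_i$, and $\|z_{l'}-z_{l+1}\|_\infty\le\tau_l/2$ for $l'\ge l+1$. In particular, $f_i(z_m)\le0$.

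Divide the agent's first $mn$ calls into consecutive groups of $n$, numbered $0,\dots,m-1$. At a call $x$ in group $l$, consider the coordinates of $u_l$ that are still unset. Choose one, $j$, that maximizes $|x^{(j)}-z_l^{(j)}|$. Give $u_l^{(j)}$ the sign of $x^{(j)}-z_l^{(j)}$, with either sign allowed if this number is zero. However the other signs are completed, $\zeta=\|x-z_{l+1}\|_\infty$ is attained at a coordinate that is already set, and $\zeta\ge\tau_l$. For $l'>l$,

$$
F_{l'}(x)\le3^{-l-1}(\zeta+\tau_l/2)\le3^{-l}\zeta/2\le F_l(x).
$$

Hence the signs already set determine $f_i(x)$ and a subgradient that is valid for every completion. Moreover, $f_i(x)\ge3^{-l}\tau_l/2\ge9^{-m}$. After $mn$ calls the function is fully determined, and later calls are answered from it.

At least $N/2$ agents make at most $2Q\le mn-1$ calls. For each of them, treat its output as one further call, and then complete all remaining signs arbitrarily. Each of these agents has an error of at least $9^{-m}$, and the errors of the others are nonnegative. □

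Consequently, the guarantee $f(\bar{\boldsymbol x})-f^*\le\varepsilon NM$ requires $2Q+1>n\log_9(1/(36\varepsilon))$. Together with Remark 4.5, this shows that for bounded $n$, and for instances of (2) having a multiplier of norm at most $R/2$, the deterministic oracle complexity is $\Theta(\log(1/\varepsilon))$ calls per agent on average as $\varepsilon\to0$. The upper bound is uniform in $N$, $p$, $q$ and the graph.

## 6. CONCLUSION

For nonsmooth convex optimization with coupled constraints on a fixed undirected network, we obtained an $O(1/K)$ rate in $K$ communication rounds with $O(n^2\log K)$ oracle calls per agent on average, assuming exact local computations. At a prescribed relative accuracy, the number of calls is bounded in terms of the local dimension alone. Its average has the optimal order among deterministic methods when that dimension is bounded. A factor of order $n$ remains between the upper and lower bounds. Closing this gap and replacing exact integration by sampling are left open.
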